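# On the Finiteness of the Solution Sets of Some Possibilistic Clustering Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorems for possibilistic clustering show that the iterates approach the set of fixed points, but do not tell whether this set is finite. We study this question for fixed scale parameters and arbitrary finite data sets in any dimension. The set is finite for the algorithm of Höppner and Klawonn with any fuzzifier $m>1$. It is finite for the original algorithm of Krishnapuram and Keller whenever $m$ is irrational or an even integer, which includes $m=2$. For the other rational $m$, it is finite provided that the scales avoid an explicit finite list; the listed scales remain undecided. A closely related algorithm has a whole circle of minimizers at a listed scale. The method also shows that finite mixtures of spherical Student densities, and Riesz potentials of finitely many positive charges, have finitely many critical points in every dimension.

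**Keywords:** Possibilistic clustering, convergence, stationary points, mean shift, maximum principle

## 1 Introduction

A possibilistic clustering algorithm (PCA) describes a data set $X=\{x_1,\dots,x_n\}\subset\mathbb R^p$ by centers $A=(a_1,\dots,a_c)$ and degrees of typicality $\mu_{ij}\in[0,1]$. Write $t_{ij}=\|x_j-a_i\|^2$, and fix a fuzzifier $m>1$ and scales $\eta_i>0$. The four standard algorithms, PCA93 [8], PCA96 [9], PCA03 [6] and PCA06 [18], minimize the following functions alternately in $\mu$ and in $A$:

$$
\begin{aligned}
J_{93}&=\sum_{i,j}\big[\mu_{ij}^m t_{ij}+\eta_i(1-\mu_{ij})^m\big],\\
J_{96}&=\sum_{i,j}\big[\mu_{ij} t_{ij}+\eta_i(\mu_{ij}\ln\mu_{ij}-\mu_{ij})\big],\\
J_{03}&=\sum_{i,j}\big[\mu_{ij}^m t_{ij}+\eta_i(\mu_{ij}^m-m\mu_{ij})\big],\\
J_{06}&=\sum_{i,j}\big[\mu_{ij}^m t_{ij}+\eta_i(\mu_{ij}^m\ln\mu_{ij}^m-\mu_{ij}^m)\big].
\end{aligned}\tag{1}
$$

In PCA06 the scales have a common value computed from the sample variance.

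Zhou, Cao and Yang [19] applied Zangwill's theorem to the first three algorithms. They proved that every convergent subsequence of iterates has its limit in the *solution set*, which is the set of fixed points. A sparse variant was treated similarly in [7]. These results leave the nature of the solution set open. If it contained a curve, finitely many data would define infinitely many clusters, and even a global minimizer might fail to locate a center.

The same question arises for mean shift, which is the iteration performed by each center of a PCA. Li, Hu and Wu [10] proved convergence *assuming* that the stationary points are finite in number. For large bandwidths, this assumption has been verified for a class of kernels [13]. Yamasaki and Tanaka [17] proved convergence of the whole sequence for a broad class of kernels by the Łojasiewicz inequality, which avoids the assumption but does not decide it. Finiteness was long open even for Gaussian mixtures [1]. For Coulomb potentials the question goes back to Morse and Cairns [12]; see also [5].

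The closest work consists of two recent preprints, which we cite from memory of their abstracts and on which no proof below depends. Wang [15] obtained finiteness for isotropic Gaussian mixtures from a theorem of Ax [2], and this covers PCA96 and PCA06. Enciso and Peralta-Salas [3] obtained it for Coulomb charges of one sign in $\mathbb R^3$. We owe to [3] the idea of excluding a curve of equilibria by complex analysis, and the attention paid to the total weight $S$ used below.

This paper treats the two algorithms with power-law memberships. For every data set in every dimension, we prove that the solution set is finite

- for PCA03, with any $m>1$ and any scales;
- for PCA93, with any scales, when $m$ is irrational or an even integer;
- for PCA93 with any other rational $m$, when the scales avoid an explicit finite set.

Two obstacles are absent from the Coulomb problem. First, with real exponents the equations are not algebraic. We handle this with a maximum principle applied to all branches at once. Second, the weight of PCA93 can have singularities off the negative axis, and for irrational $m$ these are dense on a circle. Such singularities can produce a continuum of solutions, as an example with six points will show. For irrational $m$ we remove their effect by deforming a hypothetical curve of solutions until the singularities lie at widely different scales.

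Section 2 formulates the problem and sets up the method. Section 3 treats PCA03, and PCA93 with rational $m$, and gives the example. Section 4 treats irrational $m$ and draws the consequences for all four algorithms. Section 5 concludes.

## 2 Solution sets of the PCAs

### 2.1 Problem description

After the memberships are eliminated, each center evolves independently by

$$
T(a)=\frac{\sum_j w(\|a-x_j\|^2)\,x_j}{\sum_j w(\|a-x_j\|^2)}.\tag{2}
$$

Put $\eta=\eta_i$. For PCA96 and PCA06 the weight is $w(t)=e^{-t/\eta}$. For the other two algorithms it is a constant multiple of $(\eta^\gamma+t^\gamma)^{-\sigma}$, where

$$
(\gamma,\sigma)=\Big(\frac1{m-1},\,m\Big)\ \text{ for PCA93},\qquad
(\gamma,\sigma)=\Big(1,\,\frac m{m-1}\Big)\ \text{ for PCA03}.\tag{3}
$$

The solution set is in bijection with the product of the fixed point sets of the $c$ maps (2). We therefore study the equation

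$$
\sum_{j=1}^n q_j\big(\eta_j^\gamma+\|a-x_j\|^{2\gamma}\big)^{-\sigma_j}(a-x_j)=0,\qquad a\in\mathbb R^p\setminus X,\tag{4}
$$

where $q_j,\sigma_j,\gamma>0$ and $\eta_j\ge0$. In (4), scales are attached to data points. For a PCA they all equal the scale of the cluster considered. Removing $X$ from the domain does not affect finiteness.

**Lemma 1.** *If every solution of (4) is isolated, then there are finitely many solutions, and their number is bounded in terms of $n$ alone. The same holds for the weight $e^{-t/\eta}$.*

**Proof.** The solutions lie in the convex hull of $X$, so we may assume $p\le n$. They form a family of sets definable in the real exponential field, with the data and all constants as parameters. This structure is o-minimal [16]. Hence the number of connected components is finite and uniformly bounded over the family [14]. □

### 2.2 Proof strategy

We shall prove that the real solutions are isolated even among complex ones. On $\mathbb C^p$, let $a\cdot a'=\sum_k a_ka'_k$ be the bilinear product and let $\|a\|$ be the Hermitian norm. Put

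$$t_j=t_j(a)=(a-x_j)\cdot(a-x_j).$$

A *state* is a point $P=(a,u,\omega)\in\mathbb C^p\times\mathbb C^n\times\mathbb C^n$ such that all the numbers $t_j$, $u_j$, $b_j:=\eta_j^\gamma+u_j$ and $\omega_j$ are nonzero, and

$$
\sum_j\omega_j(a-x_j)=0.\tag{5}
$$

Its *total weight* is $S=\sum_j\omega_j$. A solution of (4) gives a state with $u_j=t_j^\gamma$, $\omega_j=q_jb_j^{-\sigma_j}$ and $S>0$.

A state selects local branches of the powers. Fix $e,f\in\mathbb R^n$. For $(a',\lambda)\in\mathbb C^p\times\mathbb C$ near $(a,0)$, define $P(a',\lambda)=(a',u',\omega')$ by

$$
u'_j=u_j\Big(\frac{t_j(a')}{t_j(a)}\Big)^{\gamma}\exp(e_j\lambda),\qquad
\omega'_j=\omega_j\Big(\frac{\eta_j^\gamma+u'_j}{b_j}\Big)^{-\sigma_j}\exp(f_j\lambda),\tag{6}
$$

with principal powers. The variable $\lambda$ and the vectors $e,f$ matter only in Section 4.

Fix also an algebraic set $Y\subset\mathbb C^p$ containing $a$. Let $N(P)$ be the germ at $(a,0)$ of the set of $(a',\lambda)\in Y\times\mathbb C$ for which $P(a',\lambda)$ satisfies (5). Let $N_0(P)$ be its slice $\lambda=0$. We call $P$ *degenerate* if $\dim N_0(P)\ge1$. A nearby state $P(a',\lambda)$ selects the same branches as $P$, up to a translation of $\lambda$.

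We use three standard facts about complex analytic sets [11]:

- A germ of positive dimension contains a nonconstant holomorphic disc centered at its base point.
- One additional equation, satisfied at the base point, lowers the dimension by at most one.
- The local dimension of the fibers of a holomorphic map is upper semicontinuous.

Since (6) is holomorphic in $(P,a',\lambda)$, the last fact shows that $\dim N_0(P)\ge1$ and $\dim N(P)\ge2$ are closed conditions on $P$.

A set $\mathcal S$ of states with $a\in Y$ is called a *family* if it meets the following constraints.

**C1.** (Modulus) There are positive constants $\alpha_j,q_j$ such that on $\mathcal S$

$$
|u_j|=\alpha_j|t_j|^\gamma,\qquad|\omega_j|=q_j|b_j|^{-\sigma_j}.\tag{7}
$$

**C2.** (Closedness) $\mathcal S$ is closed in the set of all states.

**C3.** (Continuation) If $P\in\mathcal S$, then $P(a',0)\in\mathcal S$ for all $(a',0)\in N_0(P)$ close enough to $(a,0)$.

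Constraint C1 leaves the phases free, so a family can contain all branches of an irrational power together with their limits. We show that $S$ can be unbounded on a family only at special configurations. When these are absent, the maximum principle excludes degenerate states with $S\neq0$.

## 3 Finiteness for PCA03 and for PCA93 with rational fuzzifier

### 3.1 Bound on the total weight

**Lemma 2.** *Consider a sequence of states satisfying (7), where $\alpha_j,q_j$ may vary in a compact subset of $(0,\infty)$. Suppose that $|S|(1+\|a\|)\to\infty$. Then there are a nonempty index set $Z$ and a point $a^*$ in the complex affine hull of $\{x_j:j\in Z\}$ such that, along a subsequence,*

$$
a\to a^*,\qquad b_j\to0\ \ (j\in Z),\qquad \omega_j\text{ is bounded}\ \ (j\notin Z).\tag{8}
$$

**Proof.** Pass to a subsequence on which each $b_j$ either tends to zero or stays away from zero. Let $Z$ collect the indices of the first kind. By (7), $\omega_j$ is bounded for $j\notin Z$ and $t_j$ is bounded for $j\in Z$. If $Z$ were empty, both $S$ and $Sa=\sum_j\omega_jx_j$ would be bounded. So $Z$ contains some index $k$.

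Let $L$ be the real span of the vectors $x_j-x_k$, $j\in Z$. Let $\Pi$ and $\Pi^\perp$ be the complex linear extensions of the orthogonal projections onto $L$ and $L^\perp$. The identity

$$t_j-t_k=\|x_j-x_k\|^2-2(a-x_k)\cdot(x_j-x_k)$$

shows that $\Pi(a-x_k)$ is bounded. Put $y=\Pi^\perp(a-x_k)$. Applying $\Pi^\perp$ to (5) gives

$$
Sy=\sum_{j\notin Z}\omega_j\,\Pi^\perp(x_j-x_k),
$$

which is bounded.

If $\|y\|$ stayed away from zero along a subsequence, we would have $1+\|a\|=O(\|y\|)$ there, and $|S|(1+\|a\|)$ would be bounded. Hence $y\to0$. Thus $a$ is bounded, and its limit points lie in the stated affine hull. □

We call $(a^*,Z)$ a *resonance* of a family if $Z\neq\emptyset$, the point $a^*$ lies in the complex affine hull of $\{x_j:j\in Z\}$, and (8) holds for some sequence in the family.

### 3.2 Maximum principle

**Lemma 3.** *A family without resonances contains no degenerate state with $S\ne0$.*

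**Proof.** Suppose that the set $\mathcal D$ of such states is nonempty. For $\varepsilon>0$, define on it

$$
\psi=\log|S|+\varepsilon\Big[\sum_j\log|t_jb_j|+\log(1+\|a\|^2)\Big].
$$

By Lemma 2, $\log|S|\le C-\log(1+\|a\|)$. By (7), the bracket is at most $C'+C'\log(1+\|a\|)$. Choose $\varepsilon$ with $\varepsilon C'<1$.

On a superlevel set of $\psi$, the point $a$ is then bounded. So $|S|$, $|t_j|$ and $|b_j|$ are bounded above, and the lower bound on $\psi$ keeps each of them away from zero. By (7), the $u_j$ and $\omega_j$ stay in compact subsets of $\mathbb C\setminus\{0\}$. By C2 and the closedness of degeneracy, the superlevel set is compact. Hence $\psi$ attains its maximum at some $P\in\mathcal D$.

Take a nonconstant holomorphic disc $a(z)$ in $N_0(P)$ centered at the base point. For small $z$, the state $P(a(z),0)$ belongs to the family by C3, is degenerate, and has $S\neq0$. Along the disc, $\log|S|$ and $\log|t_jb_j|$ are harmonic, so

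$$
\Delta\psi\ \ge\ \frac{4\varepsilon\,\|da/dz\|^2}{(1+\|a\|^2)^2}.
$$

Thus $\psi$ is subharmonic and nonconstant near $z=0$, where it has a maximum. This is impossible. □

### 3.3 Location of the resonances

Let $\{x_j:j\in I\}$ be affinely independent. Denote by $o$ its circumcenter within its real affine hull, and by $R$ its circumradius. Then $R>0$ unless $|I|=1$.

Let $\pi_j$ be the barycentric coordinates of $o$, and let $g_j$ be the gradients of the barycentric coordinate functions on the hull. We have $\sum_j\pi_j=1$. The vectors $g_j$ are real, and up to a factor their only linear relation is $\sum_j g_j=0$. The next lemma is a form of the Cayley–Menger relation.

**Lemma 4.** *Let $a^*$ lie in the complex affine hull of $\{x_j:j\in I\}$, and put $t_j=t_j(a^*)$. Then $a^*=o-\frac12\sum_{j\in I}t_jg_j$, and*

$$
R^2-\sum_{j\in I}\pi_jt_j+\frac14\Big(\sum_{j\in I}t_jg_j\Big)\cdot\Big(\sum_{j\in I}t_jg_j\Big)=0.\tag{9}
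$$

**Proof.** Put $\xi=a^*-o$. The affine function $x\mapsto R^2+\xi\cdot\xi-2\xi\cdot(x-o)$ takes the value $t_j$ at $x_j$. Its gradient is therefore $-2\xi=\sum_j t_jg_j$, and its value at $o$ is $R^2+\xi\cdot\xi=\sum_j\pi_jt_j$. □

For a resonance $(a^*,Z)$, we apply Lemma 4 to an affinely independent subset, indexed by $I\subset Z$, that has the same affine hull.

### 3.4 Finiteness theorems

**Theorem 1.** *Let $x_j\in\mathbb R^p$, $q_j>0$, $\sigma_j>0$ and $\eta_j\ge0$. Suppose that the points with $\eta_j=0$, if there are any, are distinct and have $\sigma_j>1/2$. Then*

$$\sum_{j=1}^n q_j\big(\eta_j+\|a-x_j\|^2\big)^{-\sigma_j}(a-x_j)=0$$

*has finitely many real solutions. Each solution outside $X$ is isolated among the complex solutions.*

**Proof.** Take $\gamma=1$ and $Y=\mathbb C^p$. The states with $u_j=t_j$ and $|\omega_j|=q_j|b_j|^{-\sigma_j}$ form a family that contains the states of all solutions of (4).

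Suppose that $(a^*,Z)$ is a resonance. Then $t_j(a^*)=-\eta_j$ is real for $j\in Z$, so $a^*$ is real by Lemma 4. Consequently $t_j(a^*)\ge0$, which forces $\eta_j=0$ and $x_j=a^*$ for all $j\in Z$.

Thus $Z=\{k\}$ for some $k$ with $\sigma_k>1/2$. By (5) and (8), $\omega_k(a-x_k)$ is bounded. However, $|t_k|\le\|a-x_k\|^2$ gives

$$|\omega_k|\,\|a-x_k\|\ge q_k\|a-x_k\|^{1-2\sigma_k}\to\infty.$$

So there is no resonance, and Lemmas 3 and 1 apply. □

Theorem 1 covers PCA03 for every $m>1$. It also has the following consequence.

**Corollary 1.** *In every dimension, each of the following functions has finitely many critical points:*

1. *a finite mixture of spherical Student densities, with arbitrary scales and degrees of freedom;*
2. *a Riesz potential $\sum_j q_j\|a-x_j\|^{-s}$ of finitely many positive charges, for any real $s>0$.*

**Proof.** In case 1, the critical point equation is that of Theorem 1 with $\eta_j>0$ and $\sigma_j=1+(\nu_j+p)/2$, where $\nu_j$ are the degrees of freedom. In case 2, merge coincident charges and take $\eta_j=0$ and $\sigma_j=1+s/2$. □

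Next let $\gamma=Q/B$, with $Q$ and $B$ coprime positive integers. Define $E(X,\gamma)$ as the set of $\eta>0$ for which (9) holds for some affinely independent subset of $X$ with $|I|\ge2$ and some choice of

$$
t_j=\eta\zeta_j,\qquad\zeta_j^Q=(-1)^B\quad(j\in I).\tag{10}
$$

Each choice turns (9) into an equation of degree at most two in $\eta$, with constant term $R^2\neq0$. Therefore

$$
|E(X,\gamma)|\le2\sum_{k=2}^{p+1}\binom nkQ^k.\tag{11}
$$

For $Q=1$, equation (9) reads $R^2=(-1)^B\eta$. In that case $E(X,\gamma)$ is empty if $B$ is odd, and consists of the squared circumradii if $B$ is even.

**Theorem 2.** *Let $\gamma$ be rational, and let $\eta_j=\eta>0$ for all $j$. If $\eta\notin E(X,\gamma)$, then (4) has finitely many solutions.*

**Proof.** Take $Y=\mathbb C^p$ and the family defined by $u_j^B=t_j^Q$ and $|\omega_j|=q_j|b_j|^{-\sigma_j}$. At a resonance, $u_j\to-\eta^\gamma$ for $j\in Z$, so the numbers $t_j(a^*)$ have the form (10). They are nonzero, which excludes $|I|=1$. Lemma 4 would then give $\eta\in E(X,\gamma)$. So there is no resonance, and Lemmas 3 and 1 apply. □

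### 3.5 A circle of minimizers

The exceptional set cannot be dropped from Theorem 2. Take $\gamma=2$, $\sigma_j=q_j=1$ and $\eta=1/2$. The weight is then proportional to $\mu^2$ for the membership function $\mu=(1+4t^2)^{-1/2}$, which is analytic and strictly decreasing on $[0,\infty)$. Equation (4) is the critical point equation of

$$F(a)=\sum_j\arctan\big(2\|a-x_j\|^2\big).$$

**Proposition 1.** *Let $X\subset\mathbb R^2$ consist of the sixth roots of unity. The global minimizers of $F$ are exactly the points of the circle $\|a\|^2=1/2$.*

**Proof.** Let $(r,\phi)$ be polar coordinates of $a$. Put

$$v=r^2,\qquad M=1+v-\mathrm i/2,\qquad h=M^3-3vM.$$

The products of $t_j-\mathrm i/2$ over the two equilateral triangles in $X$ are $h\mp2r^3\cos3\phi$. Hence

$$D:=\prod_j(t_j-\mathrm i/2)=h^2-4v^3\cos^23\phi.$$

Since $\arg(t_j-\mathrm i/2)=\arctan(2t_j)-\pi/2$, we also have $D=-|D|\exp(\mathrm iF)$. Direct expansion gives

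$$\operatorname{Re}h=(1+v)\big(v-\tfrac12\big)^2,\qquad\operatorname{Im}h=-\tfrac12\big(3v^2+3v+\tfrac{11}4\big).$$

Therefore

$$
|D|\sin F=-\operatorname{Im}(h^2)=(1+v)\big(v-\tfrac12\big)^2\big(3v^2+3v+\tfrac{11}4\big)\ge0.
$$

Now $F<3\pi$ everywhere and $F\to3\pi$ at infinity. As the plane is connected, it follows that $2\pi\le F<3\pi$. Equality $F=2\pi$ holds exactly when $v=1/2$. □

The resonances in this example come from adjacent vertices, with $t_j=\pm\mathrm i/2$.

## 4 Extensions to irrational fuzzifiers and exponential weights

In Sections 4.1 and 4.2, $\gamma$ is irrational and $\eta_j=\eta>0$. The roots of unity in (10) are now replaced by a dense subset of the unit circle, so the proof of Theorem 2 no longer applies. We show instead that a curve of solutions could be deformed into a family without resonances.

### 4.1 Deformation of a curve of solutions

Let $K$ be a field generated over $\mathbb C$ by finitely many meromorphic germs at $z=0$. A *logarithmic form* is a Kähler differential

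$$\theta=\sum_kc_k\,\frac{dh_k}{h_k}\in\Omega_{K/\mathbb C},\qquad c_k\in\mathbb C,\quad h_k\in K^*.$$

We say that it *vanishes along the germ* if $\sum_k c_k\dot h_k/h_k=0$, where the dot means $d/dz$. The following lemma is due to Ax [2]. We include its short proof.

**Lemma 5.**

*(a) The complex linear relations among given forms $dh_k/h_k$ are spanned by integer relations.*

*(b) Logarithmic forms that vanish along the germ and are linearly independent over $\mathbb C$ are linearly independent over $K$.*

**Proof.** (a) Given a relation with coefficients $c_k$, write $c_k=\sum_l n_{kl}\epsilon_l$, with integers $n_{kl}$ and $\mathbb Q$-independent numbers $\epsilon_l$. Put $H_l=\prod_kh_k^{n_{kl}}$. Take residues along any prime divisor of a normal projective model of $K$. This gives $\sum_l\epsilon_l\operatorname{ord}H_l=0$, so every order is zero. Hence each $H_l$ is constant, and each vector $(n_{kl})_k$ is a relation.

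(b) Let $\mathcal M$ be the field of all meromorphic germs. In characteristic zero, $\Omega_{K/\mathbb C}$ embeds in $\Omega_{\mathcal M/\mathbb C}$. On the latter space, the Lie derivative $\mathcal L(g\,dh)=\dot g\,dh+g\,d\dot h$ satisfies $\mathcal L(dh/h)=d(\dot h/h)$. It therefore annihilates the given forms.

Suppose that they are dependent over $\mathcal M$. Take a shortest relation and normalize one coefficient to 1. Applying $\mathcal L$ gives a shorter relation, which must be trivial. So all the coefficients are constant, a contradiction. □

Now suppose that some solution of (4) is not isolated. There is then a holomorphic germ of states $(a(z),u(z),\omega(z))$ with $a(z)$ nonconstant, $u_j=t_j^\gamma$ and $\omega_j=q_jb_j^{-\sigma_j}$. At $z=0$, all of $t_j,u_j,b_j,\omega_j$ are positive.

Let $V\subset\mathbb C^{p+2n}$ be the Zariski closure of this germ. It is irreducible, and its function field $K$ is a field of meromorphic germs. The forms

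$$
\theta_j=\frac{du_j}{u_j}-\gamma\frac{dt_j}{t_j},\qquad
\chi_j=\frac{d\omega_j}{\omega_j}+\sigma_j\frac{db_j}{b_j}\tag{12}
$$

vanish along the germ, but need not be zero in $\Omega_{K/\mathbb C}$.

Since $\gamma$ is irrational, a subspace of $\mathbb C^2$ that is spanned by integer vectors and contains $(1,-\gamma)$ is all of $\mathbb C^2$. Apply Lemma 5(a) to the pairs $(u_j,t_j)$ and $(u_j/u_k,\,t_j/t_k)$. It shows that $\theta_j=0$ only if $t_j$ is constant, and that $\theta_j=\theta_k$ only if $t_j/t_k$ is constant.

Choose a real linear functional $\ell$ on the real span of the forms (12) that is nonzero on every nonzero $\theta_j$ and every nonzero $\theta_j-\theta_k$. In (6), take

$$e_j=\ell(\theta_j),\qquad f_j=\ell(\chi_j).$$

Let $J_0$ be the set of indices for which $t_j(z)$ is constant. For these indices $u_j(z)$ is constant too. Hence

$$
e_j=0\iff j\in J_0,\qquad\quad e_j=e_k\ \Longrightarrow\ t_j(z)/t_k(z)\text{ is a positive constant}.\tag{13}
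$$

Let $Y$ be the Zariski closure of the germ $a(z)$ in $\mathbb C^p$. The constant values and proportionalities of the $t_j$ just described hold throughout $Y$.

For $s\in\mathbb R$, let $\mathcal S_s$ be the set of states satisfying

$$
a\in Y,\qquad|u_j|=\exp(e_js)\,|t_j|^\gamma,\qquad|\omega_j|=q_j\exp(f_js)\,|b_j|^{-\sigma_j},\qquad u_j=u_j(0)\ \ (j\in J_0).\tag{14}
$$

Each $\mathcal S_s$ is a family. More generally, (6) shows that for $(a',\lambda)$ near the base point,

$$
P\in\mathcal S_s,\quad(a',\lambda)\in N(P)\quad\Longrightarrow\quad P(a',\lambda)\in\mathcal S_{s+\operatorname{Re}\lambda}.\tag{15}
$$

**Lemma 6.** *There is a state $P_0\in\mathcal S_0$ with $S\ne0$ and $\dim N(P_0)\ge2$.*

**Proof.** Select from (12) a basis of their real span, consisting of $r$ forms. The coefficients in (12) are real. By Lemma 5(a), the real and imaginary parts of a complex relation among these forms are again relations. The basis is therefore independent over $\mathbb C$, and by Lemma 5(b) it is independent over $K$.

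The germ lies in no proper subvariety of $V$. We can thus choose a small $z_0$ such that the corresponding state $P_0\in\mathcal S_0$ has the following properties:

- it is a smooth point of $V$ at which the $r$ forms are independent;
- its total weight is nonzero;
- $\dot a(z_0)\ne0$.

The forms annihilate the tangent vector of the germ at $P_0$, so $r\le\dim V-1$.

Let $\Theta_j$ and $\Xi_j$ be the local primitives of $\theta_j$ and $\chi_j$ on $V$ that vanish at $P_0$. Near $(P_0,0)$, consider

$$
W=\big\{(P',\lambda)\in V\times\mathbb C:\ \Theta_j(P')=e_j\lambda,\ \ \Xi_j(P')=f_j\lambda\ \text{ for all }j\big\}.
$$

Since $\ell$ is linear, these equations follow from the $r$ equations belonging to the basis. Hence $W$ is a complex manifold of dimension $\dim V+1-r\ge2$.

Exponentiating the equations gives $P'=P_0(a',\lambda)$, where $a'$ is the first component of $P'$. Moreover, every point of $V$ satisfies (5) and has its first component in $Y$. So $(P',\lambda)\mapsto(a',\lambda)$ maps $W$ holomorphically and injectively into $N(P_0)$. □

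### 4.2 Finiteness theorem for irrational exponents

**Lemma 7.** *There is $s_0$ such that $\mathcal S_s$ has no resonance for $|s|\ge s_0$.*

**Proof.** Suppose that resonances $(a^*,Z)$ exist along a sequence $s\to+\infty$ or $s\to-\infty$. We may assume that the index set $I\subset Z$ used in Lemma 4 is the same throughout the sequence.

For $j\in J_0$, the number $b_j$ is a nonzero constant on $\mathcal S_s$, so $I\cap J_0=\emptyset$. Also $a^*\in Y$, and (14) gives

$$
|t_j(a^*)|=\eta\exp(-e_js/\gamma),\qquad j\in I.
$$

These numbers are nonzero, so $|I|\ge2$ and $R>0$. By (13), each of them tends to zero or to infinity. By (9), they cannot all tend to zero.

Let $I'\subset I$ collect the indices of fastest growth. These indices share the same $e_j$, so the corresponding $t_j(a^*)$ have equal moduli. By (13), their ratios are positive. They thus have a common value $\tau$ with $|\tau|\to\infty$, while $t_j(a^*)=o(|\tau|)$ for $j\in I\setminus I'$.

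Divide (9) by $\tau^2$ and pass to the limit. We obtain $G\cdot G=0$ for the real vector $G=\sum_{j\in I'}g_j$. Hence $G=0$, which forces $I'=I$. But then (9) says that $\tau=R^2$, a contradiction. □

**Theorem 3.** *Let $\gamma$ be irrational, and let $\eta_j=\eta>0$ for all $j$. Then (4) has finitely many solutions.*

**Proof.** Otherwise Lemma 1 gives a non-isolated solution, and the construction of Section 4.1 applies. Let $S_0\ne0$ be the total weight of $P_0$. Put

$$
\mathcal D=\big\{(P,s):\ P\in\mathcal S_s,\ \ S=S_0,\ \ \dim N(P)\ge2\big\}.
$$

This set contains $(P_0,0)$ and is closed in the product of the set of states with $\mathbb R$.

Every state occurring in $\mathcal D$ is degenerate, because imposing $\lambda=0$ lowers the dimension by at most one. Lemmas 3 and 7 therefore give $|s|<s_0$ on $\mathcal D$.

The point $a$ is also bounded on $\mathcal D$. Indeed, along a sequence with $\|a\|\to\infty$ we would have $|S_0|(1+\|a\|)\to\infty$. Lemma 2 would then produce a subsequence along which $a$ converges.

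It follows from (14) that

$$
\psi(P,s)=\sum_j\log|t_jb_j|+\|a\|^2+s^2
$$

has compact superlevel sets in $\mathcal D$. Let $(P,s)$ be a maximizer.

Take an irreducible component of $N(P)$ of dimension at least two, and impose on it the equation that $P(a',\lambda)$ has total weight $S_0$. The resulting germ has positive dimension, so it contains a nonconstant holomorphic disc $(a(z),\lambda(z))$ centered at the base point.

The component has dimension at least two at every nearby point of this disc. By (15), the pairs

$$\big(P(a(z),\lambda(z)),\ s+\operatorname{Re}\lambda(z)\big)$$

thus belong to $\mathcal D$ for small $z$. Along them,

$$\Delta\psi=4\|\dot a\|^2+2|\dot\lambda|^2,$$

which is nonnegative and not identically zero. This contradicts the maximum at $z=0$. □

### 4.3 Exponential weights

This case is known [15], and we include it for completeness. Ax's theorem [2] states the following: if holomorphic germs $h_1,\dots,h_r$ of one variable, with $r\ge1$, are $\mathbb Q$-linearly independent modulo constants, then the field

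$$\mathbb C(h_1,\dots,h_r,\exp h_1,\dots,\exp h_r)$$

has transcendence degree at least $r+1$ over $\mathbb C$.

**Lemma 8.** *For $w(t)=e^{-t/\eta}$, the map (2) has finitely many fixed points.*

**Proof.** Otherwise Lemma 1 gives a non-isolated fixed point. So there is a nonconstant holomorphic germ $a(z)$ with

$$a=\frac{\sum_j\omega_jx_j}{\sum_j\omega_j},\qquad\omega_j=\exp(-t_j/\eta).$$

The $t_j$ cannot all be constant. Choose from the germs $-t_j/\eta$ a $\mathbb Q$-basis $h_1,\dots,h_r$ of their span modulo constants. Every $\omega_j$ is algebraic over $\mathbb C(\exp h_1,\dots,\exp h_r)$. Hence so are the coordinates of $a$, and so are the $h_k$. The transcendence degree is at most $r$, contrary to Ax's theorem. □

### 4.4 Finiteness and convergence theorem for the PCAs

**Theorem 4.** *Let $X\subset\mathbb R^p$ be any set of $n$ points, and fix $m>1$ and $\eta_1,\dots,\eta_c>0$. Consider one of the following algorithms:*

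- *PCA03, PCA96 or PCA06;*
- *PCA93, with $m$ irrational or an even integer;*
- *PCA93, with any other rational $m$ and with no $\eta_i$ in the finite set $E(X,1/(m-1))$.*

*Then the following statements hold.*

1. *The solution set is finite. It has at most $C(n)^c$ elements, where $C(n)$ depends only on $n$. For PCA93 and PCA03 with $m=2$, it has at most $[2(2n-1)^p]^c$ elements.*
2. *From every initialization, the whole iterative sequence converges to one of these elements.*
3. *Every local minimizer of the objective function is strict, and is the limit of every run whose initial centers are sufficiently close to its centers.*

**Proof.** *Part 1.* Finiteness follows from (3), Theorems 1–3 and Lemma 8. Note that an even integer $m$ gives $Q=1$ and $B=m-1$ odd, so that the exceptional set is empty. Lemma 1 supplies the uniform bound.

For $m=2$, introduce a variable $v$ and the affine functions $L_j=\eta+v-2a\cdot x_j+\|x_j\|^2$. The fixed points of (2) solve

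$$v=a\cdot a,\qquad\sum_j(a-x_j)\prod_{k\ne j}L_k^2=0.$$

By Theorem 1, those outside $X$ are isolated complex solutions.

To cover fixed points in $X$ as well, replace each $x_j$ by the two points $(x_j,\pm\sqrt{\eta/2})\in\mathbb R^{p+1}$, and replace $\eta$ by $\eta/2$. Each complex solution $a$ with all $L_j\ne0$ gives a solution $(a,0)$ of the new problem, and $(a,0)$ is not a data point. Theorem 1 again gives isolation of the real solutions. Bézout's bound for isolated solutions [4] now yields at most $2(2n-1)^p$ fixed points for each center.

*Part 2.* Let $\rho(t)=\int_0^tw$ and $F(a)=\sum_j\rho(\|a-x_j\|^2)$. Since $w$ is decreasing, $\rho$ is concave, and

$$
F(a)-F(T(a))\ \ge\ \Big(\sum_jw(\|a-x_j\|^2)\Big)\,\|T(a)-a\|^2.\tag{16}
$$

After one step, the iterates lie in the convex hull of $X$, where the sum of weights has a positive lower bound. The steps therefore tend to zero. The set of limit points is consequently connected and consists of fixed points. By part 1 it is a single point. The memberships converge by continuity.

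*Part 3.* Each summand in (1) is strictly convex in $\mu_{ij}$, or in $\mu_{ij}^m$ for PCA06. Its minimum is a positive multiple of $\rho(t_{ij})$ plus a constant, and the minimizing membership is feasible and continuous in $t_{ij}$. At a local minimizer of the objective, the memberships thus take their optimal values, and each center $a^*$ locally minimizes its function $F$. It suffices to prove strictness and attraction for $a^*$.

Choose a closed ball $U$ about $a^*$ that contains no other fixed point and lies inside an open ball on which $F\ge F(a^*)$. Any other point of $U$ with the same value of $F$ would be a local minimizer, hence a fixed point. So $a^*$ is a strict minimizer.

Choose a smaller open ball $U'$ about $a^*$ with $T(U')\subset U$. For small $\delta>0$, the neighborhood

$$\{a\in U:F(a)<F(a^*)+\delta\}$$

lies in $U'$, and by (16) it is invariant under $T$. By part 2, every orbit in it converges to $a^*$. □

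For kernels covered by [17], convergence of the whole sequence was already known. Theorem 4 adds that only finitely many limits are possible and that every local minimizer is an isolated attractor.

## 5 Conclusion

Under the hypotheses of Theorem 4, a finite data set determines only finitely many possibilistic clusters. No assumption of general position, large scale or nonsingular Hessian is needed. For the power-law memberships, the proof has four steps.

**S1.** (Total weight) On the complex solutions, $S$ decays at infinity and can blow up only at a resonance.

**S2.** (Maximum principle) In a family without resonances, every solution with $S\neq0$ is isolated.

**S3.** (Distance geometry) Resonances satisfy (9). This excludes them for PCA03, and confines them to finitely many scales for PCA93 with rational $m$.

**S4.** (Deformation) For irrational $m$, a curve of solutions could be deformed until (9) fails, so no such curve exists.

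One case remains open: PCA93 with a rational $m$ that is not an even integer, at one of the finitely many scales in $E(X,1/(m-1))$. Proposition 1 shows that a continuum can occur at such a scale when $\gamma$ and $\sigma$ are chosen independently. A proof of finiteness in the open case would therefore have to use the particular exponent $\sigma=1+1/\gamma$ of PCA93.
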